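\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cW}{{\cal W}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cWm}{{\cal W}^m}
\newcommand{\cLM}{{\cal L}^M}
\newcommand{\PP}{{\tt P}}
\newcommand{\NP}{{\tt NP}}
\newcommand{\coNP}{{\tt coNP}}
\newcommand{\Wone}{{\tt W[1]}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the Complexity of Trade Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of deciding whether a simple game has $j$ winning coalitions whose members can be rearranged into $j$ losing coalitions. For fixed $j$, Molinero, Olsen and Serna gave a polynomial algorithm when all winning or all losing coalitions are listed. They conjectured \coNP-completeness when only the minimal winning or the maximal losing coalitions are listed. We give a polynomial algorithm for every fixed $j$ and all four representations, so the conjecture fails unless $\PP=\NP$. When $j$ is part of the input, we show that the problem is \NP-complete, and \Wone-hard with parameter $j$, for all four representations. This answers their question on the trade robustness problem. Moreover, for some $\delta>0$, the length of a shortest trade is \NP-hard to approximate within a factor $s^{\delta}$, where $s$ is the size of the game. For some constant $C$, the gap problem with factor $Cs\log^2 s$ is not \NP-hard under many-one reductions unless $\NP=\coNP$.
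\end{abstract}

\section{Introduction}

A simple game records which groups of voters can pass a proposal. Many voting rules do this through weights and a quota. When no such weights exist, the reason can always be displayed as a trade: some winning groups exchange members and all of them end up losing. A short trade is an explanation that can be checked by hand, and we study how hard it is to find one. We refer to Taylor and Zwicker~\cite{TZ99} for background.

\begin{definition}
A \emph{simple game} $\Gamma=(N,\cW)$ consists of a set $N$ of $n$ players and a family $\cW$ of subsets of $N$ that is closed under taking supersets, contains $N$ and does not contain $\emptyset$.
\end{definition}

Sets of players are \emph{coalitions}. Those in $\cW$ \emph{win}, and the others \emph{lose} and form the family $\cL$. We write $\cWm$ for the minimal winning coalitions and $\cLM$ for the maximal losing ones. A game is given as $(N,\alpha(\Gamma))$, where the \emph{representation} $\alpha(\Gamma)$ is one of the lists $\cW,\cL,\cWm,\cLM$. Its \emph{size} is $s=n\,|\alpha(\Gamma)|$. We assume $n\ge2$, and $\chi(S)$ denotes the incidence vector of a coalition $S$.

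\begin{definition}
A \emph{trade of length} $j\ge1$ consists of winning coalitions $X_1,\dots,X_j$ and losing coalitions $Y_1,\dots,Y_j$, with repetitions allowed, such that
\[
\chi(X_1)+\dots+\chi(X_j)=\chi(Y_1)+\dots+\chi(Y_j).
\]
The game $\Gamma$ is \emph{$j$-trade} if it has a trade of length $j$. The least such $j$ is denoted by $\tau(\Gamma)$, and $\tau(\Gamma)=\infty$ if there is no trade.
\end{definition}

Molinero, Olsen and Serna~\cite{MOS} call such a trade a $j$-trade application, and they call a game \emph{$j$-trade robust} if it is not $j$-trade. The classical meaning of $j$-trade robustness is $\tau(\Gamma)>j$. The two notions differ, and we treat both.

\begin{example}\label{ex:parity}
Consider the game with $N=\{1,2,3,4\}$ and $\cWm=\{\{1,3\},\{2,4\}\}$, taken from~\cite{MOS}. Its minimal winning coalitions can be rearranged into $\{1,2\}$ and $\{3,4\}$, so it is $j$-trade for every even $j$. A losing coalition contains at most one of the players $1,3$. Hence at most $j/2$ of the winning coalitions in a trade of length $j$ contain $\{1,3\}$, and the same holds for $\{2,4\}$. So there is no trade of odd length.
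\end{example}

A game is weighted exactly when $\tau(\Gamma)=\infty$~\cite{TZ99}, and this can be decided in polynomial time in each of the four representations~\cite{PS85,FMOS11}. The largest finite value of $\tau$ on $n$ players has been studied by Gvozdeva and Slinko~\cite{GS11}, Kawana and Matsui~\cite{KM21} and Han~\cite{Han26}, among others. Those results are extremal. Our subject is the following computational problem.

\begin{definition}
The \emph{$\alpha$-trade} problem is
\begin{description}
\item{\tt Input:} A simple game $\Gamma$, given as $(N,\alpha(\Gamma))$, and an integer $j\ge1$.
\item{\tt Question:} Is $\Gamma$ $j$-trade?
\end{description}
The \emph{short $\alpha$-trade} problem has the same input and asks whether $\tau(\Gamma)\le j$.
\end{definition}

The closest earlier work is~\cite{MOS}. Theorems 3.1 and 3.2 there solve the $\alpha$-trade problem in polynomial time when $j$ is fixed and the game is given by $\cW$ or $\cL$. That paper also considers the \emph{$(\alpha,\beta,j)$-trade} problem, in which $j$ coalitions of type $\beta\in\{\cW,\cL\}$ are prescribed and must be completed to a trade. Already for $j=2$, it shows this problem to be \NP-complete for $(\alpha,\beta)=(\cWm,\cW)$ and $(\cLM,\cL)$. Conjecture 4.1 of~\cite{MOS} asserts that, for fixed $j$, the $\alpha$-trade problem is \coNP-complete for $\cWm$ and $\cLM$. The complexity of the \emph{trade robustness problem}, which is the complement of the $\alpha$-trade problem with $j$ in the input, is left open for all four representations.

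We settle both questions, and Table~\ref{tab:sum} collects the results. Section~\ref{sec:fixed} extends the two theorems of~\cite{MOS} to $\cWm$ and $\cLM$, which can be exponentially shorter than both $\cW$ and $\cL$. Section~\ref{sec:input} shows that the trade robustness problem is \coNP-complete. Section~\ref{sec:approx} strengthens this to hardness of approximation within a polynomial factor, and limits how large that factor can be. We end with some open problems.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\alpha(\Gamma)$ & fixed $j$ & $j$ in the input & $\tau(\Gamma)$ within $s^\delta$\\
 & (Theorem~\ref{th:fixed}) & (Theorem~\ref{th:hard}) & (Theorem~\ref{th:gap})\\
\hline
$\cW$ & polynomial~\cite{MOS} & \NP-complete & \NP-hard\\
$\cWm$ & polynomial & \NP-complete & \NP-hard\\
$\cL$ & polynomial~\cite{MOS} & \NP-complete & \NP-hard\\
$\cLM$ & polynomial & \NP-complete & \NP-hard\\
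\hline
\end{tabular}
\caption{Complexity of the $\alpha$-trade problem and of approximating the shortest trade. Here $\delta$ is some positive absolute constant.}
\label{tab:sum}
\end{table}

\section{The computational complexity of trading a fixed number of coalitions}\label{sec:fixed}

We begin with some standard observations; compare~\cite{FMOS11,MOS}. Each representation lets us test in polynomial time whether a coalition wins. From $\cL$ we can compute $\cLM$ and $\cWm$ in polynomial time, because $\cLM\subseteq\cL$ and every minimal winning coalition is a losing coalition plus one player. In particular, $|\cWm|\le n|\cL|$.

In the \emph{dual} game, $S$ wins if and only if $N\setminus S$ loses in $\Gamma$. Taking complements turns the trades of $\Gamma$ into trades of the dual of the same length. It also exchanges the representation $\cW$ with $\cL$, and $\cWm$ with $\cLM$.

Finally, $\Gamma$ is $j$-trade if and only if
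\begin{equation}\label{eq:dom}
\sum_{i=1}^j\chi(X_i)\le\sum_{i=1}^j\chi(Y_i)
\quad\text{for some }X_1,\dots,X_j\in\cWm,\ Y_1,\dots,Y_j\in\cLM .
\end{equation}
Given a trade, we obtain~(\ref{eq:dom}) by shrinking the winning coalitions and enlarging the losing ones. Given~(\ref{eq:dom}), we obtain a trade by deleting the surplus occurrences of players from the $Y_i$.

The obstacle to using~(\ref{eq:dom}) is that $\cLM$ can be exponentially larger than $\cWm$. We show that this happens only for games that have trades of every length $j\ge2$.

\begin{definition}
Write $p\succeq q$ if, for every $S\subseteq N\setminus\{p,q\}$ such that $S\cup\{q\}$ wins, $S\cup\{p\}$ also wins. The \emph{width} of $\Gamma$ is the largest number of players that are pairwise incomparable under $\succeq$.
\end{definition}

This is the usual \emph{desirability relation}. It is reflexive and transitive, and a game and its dual have the same one~\cite{TZ99}. It can be computed from $\cWm$ in polynomial time: $p\succeq q$ fails exactly when some $X\in\cWm$ has $q\in X$, $p\notin X$ and $(X\setminus\{q\})\cup\{p\}\in\cL$. Indeed, such an $X$ gives the witness $S=X\setminus\{q\}$. Conversely, for any witness $S$, every minimal winning subset of $S\cup\{q\}$ is such an $X$.

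Games of width one are called complete, or regular. A game that is not complete is $2$-trade~\cite{TZ99}. For complete games, $\cLM$ can be computed from $\cWm$ in polynomial time, as shown by Peled and Simeone~\cite{PS85}; see also Crama~\cite{Cr87}. These known facts already suffice for even $j$ and for the short $\alpha$-trade problem. By Example~\ref{ex:parity}, they do not decide the case of odd $j$. The next two lemmas extend them so as to cover every $j$.

\begin{lemma}\label{lem:three}
A game of width at least three is $j$-trade for every $j\ge2$. Given $\cWm$, such a trade can be found in time polynomial in $s$ and $j$.
\end{lemma}

\begin{proof}
Let $p,q,r$ be pairwise incomparable. Let $p_1,\dots,p_j$ be the sequence $p,q,\dots,p,q$ if $j$ is even, and $p,q,\dots,p,q,r$ if $j$ is odd. Put $p_{j+1}=p_1$. For each $i\le j$ we have $p_{i+1}\not\succeq p_i$. So the test above finds $S_i\subseteq N\setminus\{p_i,p_{i+1}\}$ such that $X_i=S_i\cup\{p_i\}$ wins and $Y_i=S_i\cup\{p_{i+1}\}$ loses. The sequence $p_2,\dots,p_{j+1}$ is a permutation of $p_1,\dots,p_j$, so these coalitions form a trade.
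\end{proof}

\begin{lemma}\label{lem:width}
Let $\Gamma$ have width at most $\omega$, and let $m=|\cWm|$. Then $|\cLM|\le(nm)^\omega$, and $\cLM$ can be computed from $\cWm$ in time $(nm)^{\omega+O(1)}$.
\end{lemma}

\begin{proof}
For $X\in\cWm$ and $p\in X$, put
\[
Z(X,p)=\{p\}\cup\{q\in N\setminus X: q\succeq p\}.
\]
There are at most $nm$ such sets. We claim that the complement of every $Y\in\cLM$ is a union of at most $\omega$ of them.

Let $p\notin Y$. Then $Y\cup\{p\}$ contains some $X_p\in\cWm$, and $p\in X_p$ because $Y$ loses. We have
\begin{equation}\label{eq:Z}
Z(X_p,p)=\{q\in N\setminus Y: q\succeq p\}.
\end{equation}
The inclusion $\supseteq$ holds because $X_p\subseteq Y\cup\{p\}$. If the other inclusion failed, there would be a player $q\in Y\setminus X_p$ with $q\succeq p$. Then $(X_p\setminus\{p\})\cup\{q\}$ would be a winning subset of $Y$, which is impossible.

Now restrict $\succeq$ to the nonempty set $N\setminus Y$, and choose one player from each minimal equivalence class. The chosen players are pairwise incomparable, so there are at most $\omega$ of them. Every $q\notin Y$ satisfies $q\succeq p$ for some chosen $p$. By~(\ref{eq:Z}), the sets $Z(X_p,p)$ of the chosen players have union $N\setminus Y$. This proves the claim.

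To compute $\cLM$, we run through all $\omega$-tuples of sets $Z(X,p)$, with repetitions allowed. We keep the complement of the union whenever it is maximal losing, and we remove duplicates.
\end{proof}

\begin{theorem}\label{th:fixed}
For each $\alpha(\Gamma)\in\{\cW,\cL,\cWm,\cLM\}$, the $\alpha$-trade and short $\alpha$-trade problems can be solved in time $s^{O(j)}$. When the answer is yes, a trade can be found within the same bound. In particular, both problems are solvable in polynomial time for every fixed $j$.
\end{theorem}

\begin{proof}
By duality and the conversion from $\cL$ to $\cWm$, we may assume that the game is given by $\cWm$. Let $m=|\cWm|$. No game is $1$-trade, so let $j\ge2$.

We compute $\succeq$ and look for three pairwise incomparable players. If they exist, Lemma~\ref{lem:three} gives a trade of length $j$. Otherwise the width is at most two, and Lemma~\ref{lem:width} lists the at most $(nm)^2$ members of $\cLM$ in polynomial time. We then test the at most $m^j(nm)^{2j}$ choices in~(\ref{eq:dom}). For the short $\alpha$-trade problem we try each length up to $j$.
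\end{proof}

Unless $\PP=\NP$, Conjecture 4.1 of~\cite{MOS} is therefore false for every $j$. It remains false if ``$j$-trade'' is replaced by ``$j$-trade robust''. We also see that, unless $\PP=\NP$, the hardness results of~\cite{MOS} for prescribed coalitions need games of unbounded width.

\begin{corollary}
For fixed $j$ and $\omega$, and for all $\alpha$ and $\beta$, the $(\alpha,\beta,j)$-trade problem is solvable in polynomial time on games of width at most $\omega$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:width} and duality give both $\cWm$ and $\cLM$ in polynomial time. We put the prescribed coalitions on their side of the inequality in~(\ref{eq:dom}) and try all choices for the other side.
\end{proof}

\section{The computational complexity of trading any number of coalitions}\label{sec:input}

From now on $j$ is part of the input. We first give a polynomial case, which rests on the classical link between threshold graphs and alternating cycles~\cite{CH77}. It will show that the bound of three players in our hardness theorem is best possible unless $\PP=\NP$.

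\begin{proposition}\label{prop:two}
For games whose losing coalitions have at most two players, the $\alpha$-trade and short $\alpha$-trade problems are solvable in polynomial time, even if $j$ is written in binary.
\end{proposition}

\begin{proof}
A player who wins alone is in no losing coalition, and so takes part in no trade. Let $G$ be the graph of winning pairs on the other players. In a trade, the winning coalitions have at least two members and the losing ones at most two, so all are pairs. Thus a trade is a multiset of $j$ edges and $j$ non-edges of $G$ in which each vertex meets equally many of both kinds. By pairing edges with non-edges at each vertex, we split the trade into closed walks that alternate between edges and non-edges. Conversely, every such walk is a trade.

Suppose a trade exists, and restrict $G$ to the vertices that occur in it. Each of them has a neighbor and a non-neighbor. Let $a$ have maximum degree, let $b\ne a$ be a non-neighbor of $a$, and let $c$ be a neighbor of $b$. Since $\deg a\ge\deg c$, some neighbor $d\ne c$ of $a$ is not adjacent to $c$. The edges $ad,bc$ and the non-edges $ab,cd$ form a trade of length two.

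The set of trade lengths is closed under addition. So it is either empty, or it consists of all positive even numbers and all odd numbers from $j_0$ on. Here $j_0$ is the least odd number for which there is a closed alternating walk of $2j_0$ steps, and $j_0=\infty$ if there is none. We test for length two directly. We find $j_0$ by breadth-first search from each vertex, keeping track of the number of steps modulo four.
\end{proof}

With three players the situation changes: trades can encode any homogeneous system of linear equations in nonnegative integers. As in the magic square games of Taylor and Zwicker~\cite{TZ95} and the games of Han~\cite{Han26}, we use weights to confine all trades to a family of tied coalitions. In those games the trade lengths are the multiples of one number. Here they are governed by an arbitrary matrix.

\begin{proposition}\label{prop:matrix}
Let $B$ be an integer $d\times t$ matrix, and let $R$ be an odd integer with $R\ge2\sum_h|B_{hi}|$ for every column $i$. In time polynomial in $d$, $t$ and $R$, one can list the losing coalitions of a simple game $\Gamma(B,R)$ such that
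\begin{enumerate}
\item every losing coalition has at most three players, and
\item the set of trade lengths is $\{3R\,\|x\|_1 : x\in\Z_{\ge0}^t,\ x\ne0,\ Bx=0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{The players.} There are three kinds of players.
\begin{itemize}
\item The \emph{row players} are $e_1,\dots,e_{3d}$.
\item Each column $i$ has \emph{cycle players} $c_{i,k}$, where $k$ is a residue modulo $6R$.
\item Each column $i$ has \emph{link players} $f_{i,k}$, where $k$ is a residue modulo $6R$ that is not divisible by $3$. We identify $f_{i,k}$ with $f_{i,k+3R}$ and make no other identifications.
\end{itemize}
We give each position $k$ of column $i$ a \emph{label} $g_{i,k}$. If $3\nmid k$, then $g_{i,k}=f_{i,k}$. If $3\mid k$, then $g_{i,k}$ is a row player. Writing $\chi(p)$ for $\chi(\{p\})$, we choose these row players so that
\begin{equation}\label{eq:labels}
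\sum_{k}(-1)^k\chi(g_{i,k})=\sum_{h=1}^d B_{hi}\bigl(2\chi(e_{3h-1})-\chi(e_{3h-2})-\chi(e_{3h})\bigr).
\end{equation}
To see that this is possible, note that the link players cancel on the left, because $3R$ is odd. The remaining positions are $R$ even ones and $R$ odd ones. The right side is a sum of $2\sum_h|B_{hi}|\le R$ unit vectors minus equally many unit vectors. We place the former at even positions and the latter at odd positions, and we fill all unused positions with $e_1$. Put
\[
Q_{i,k}=\{c_{i,k},\,c_{i,k+1},\,g_{i,k}\}.
\]

\textbf{The weights.} Weights are integer vectors. We use a unit vector $u_0$, a unit vector $u_i$ for each column $i$, and a unit vector $u_f$ for each link player $f$, all in different coordinates. Set
\[
w(e_h)=h\,u_0,\qquad w(f)=u_f,\qquad w(c_{i,0})=u_i,
\]
\[
w(c_{i,k+1})=-w(c_{i,k})-w(g_{i,k}).
\]
Since $2(3h-1)-(3h-2)-3h=0$, equation~(\ref{eq:labels}) gives $\sum_k(-1)^kw(g_{i,k})=0$. Hence the recursion returns to $u_i$ after $6R$ steps, and the weights are well defined. The weight of a coalition is the sum of the weights of its members.

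Each $Q_{i,k}$ has weight zero. We claim that no other triple does. Row and link players have nonzero nonnegative weights, so a triple of weight zero contains a cycle player. The coefficient of $u_i$ is $(-1)^k$ in $w(c_{i,k})$, and it is zero for all players outside that cycle. So the triple contains exactly two cycle players, from the same column and in positions of opposite parity. Going the shorter way round the cycle, we can write it as $\{c_{i,k},c_{i,k+l},g\}$, where $l$ is odd, $1\le l\le3R$, and $g$ is a row or link player. The alternating sum of the equations $w(Q_{i,k+a})=0$ for $0\le a<l$ gives
\[
w(g)=-w(c_{i,k})-w(c_{i,k+l})=\sum_{a=0}^{l-1}(-1)^a\,w(g_{i,k+a}).
\]
No link player occurs twice in the last sum, because $l\le3R$. If $l\ge3$, at least two link players occur, so the sum has at least two nonzero coordinates. But $w(g)$ has only one. Therefore $l=1$ and $w(g)=w(g_{i,k})$. Distinct row and link players have distinct weights, so $g=g_{i,k}$. This proves the claim.

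\textbf{The game.} Coalitions with at least four players win, and those with at most two lose. A triple wins if its weight is lexicographically positive, and loses if its weight is lexicographically negative. The triple $Q_{i,k}$ wins if $k$ is even and loses if $k$ is odd. This defines a simple game with $3d+8Rt$ players, and its losing coalitions can be listed in polynomial time.

\textbf{The trades.} The two sides of a trade have the same total cardinality, so all its coalitions are triples. They also have the same total weight. Winning triples have lexicographically nonnegative weight and losing triples have lexicographically nonpositive weight, so every triple in the trade has weight zero. By the claim, the trade uses only the triples $Q_{i,k}$.

Among these, the player $c_{i,k}$ belongs only to $Q_{i,k-1}$ and $Q_{i,k}$, one of which wins while the other loses. So the cycle players occur equally often on both sides if and only if all triples of each column $i$ have a common multiplicity $x_i$. In that case, by~(\ref{eq:labels}), the winning side minus the losing side equals
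\[
\sum_{h=1}^d (Bx)_h\bigl(2\chi(e_{3h-1})-\chi(e_{3h-2})-\chi(e_{3h})\bigr).
\]
This vanishes exactly when $Bx=0$. Each column has $3R$ winning and $3R$ losing triples, so the length of the trade is $3R\|x\|_1$.
\end{proof}

\begin{theorem}\label{th:hard}
For each $\alpha(\Gamma)\in\{\cW,\cL,\cWm,\cLM\}$, the $\alpha$-trade and short $\alpha$-trade problems are \NP-complete, whether $j$ is written in unary or in binary. They are also \Wone-hard with parameter $j$. For $\cL$, $\cWm$ and $\cLM$, this holds for games whose losing coalitions have at most three players. For $\cW$, it holds for the duals of such games.

In particular, the trade robustness problem is \coNP-complete for all four representations.
\end{theorem}

\begin{proof}
For membership in \NP{} we use the pigeonhole argument of Eisenbrand and Shmonin~\cite{ES06}. Suppose that one side of a trade uses $k$ distinct coalitions, where $2^k>(k+1)^{n+1}$. Then two different subfamilies of these have the same cardinality and the same sum of incidence vectors. After discarding their common members, they are disjoint and nonempty. Decrease all multiplicities in the first subfamily, and increase all those in the second, by the least multiplicity in the first. The result is a trade of the same length with fewer distinct coalitions. Hence $O(n\log n)$ coalitions, with their multiplicities in binary, suffice as a certificate.

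For hardness we reduce from the problem of deciding whether a simple graph $G$ has a clique of $k\ge3$ vertices. It is \NP-complete~\cite{GJ79} and \Wone-hard with parameter $k$~\cite{DF95}. Take an unknown $x(a,u)$ for each $1\le a\le k$ and each vertex $u$. Take an unknown $x(a,b,u,v)$ for all $1\le a<b\le k$ and each ordered pair $(u,v)$ of adjacent vertices. Let $Bx=0$ be the system of all equations
\[
\sum_{v}x(a,b,u,v)=x(a,u),\qquad \sum_{u}x(a,b,u,v)=x(b,v).
\]
In any solution, the $k$ sums $\sum_u x(a,u)$ and the $\binom k2$ sums $\sum_{u,v}x(a,b,u,v)$ have a common value $y$. So a nonnegative integer solution has $\|x\|_1=\binom{k+1}2y$. A solution with $y=1$ selects one vertex for each $a$, in such a way that any two selected vertices are adjacent. It therefore exists if and only if $G$ has a $k$-clique.

Each column of $B$ has absolute sum at most $k-1$, so we may take $R=2k+1$. Put $j=3R\binom{k+1}2$. By Proposition~\ref{prop:matrix}, the game $\Gamma(B,R)$ has no trade shorter than $j$, and it is $j$-trade if and only if $G$ has a $k$-clique. The reduction takes polynomial time, and $j=O(k^3)$ depends only on $k$. This proves hardness for $\cL$. From $\cL$ we compute $\cWm$, $\cLM$ and the winning coalitions of the dual game, which gives the other three cases.
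\end{proof}

\section{The computational complexity of approximating the shortest trade}\label{sec:approx}

In the last reduction, a graph without a $k$-clique may still give a solution with a small value $y>1$. To obtain a large gap we need a system in which every solution with small $y$ can be decoded.

We use tables of values of a low-degree polynomial, with linear constraints on their power sums. This encoding is not ours. It comes from recent work on lattice problems by OpenAI~\cite{OAI26} and by Hair and Sahai~\cite[Section 3.1]{HS26}; see Bennett and Peikert~\cite{BP23} for an earlier use of power sums. Our tables are nonnegative and are indexed by pairs of evaluation points, which allows a short decoding argument.

An instance $\phi$ of {\tt 1-in-3-SAT} is a family of three-element subsets of $\{1,\dots,\nu\}$, called clauses, with $\nu\ge3$. It is \emph{satisfiable} if some $\xi\in\{0,1\}^\nu$ has $\sum_{i\in C}\xi_i=1$ for every clause $C$. Deciding this is \NP-complete~\cite[Problem LO4]{GJ79}.

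\begin{lemma}\label{lem:system}
Given $\phi$ and an integer $T\ge2$, one can compute, in time polynomial in $|\phi|$ and $T$, an integer matrix $B$ and a positive integer $\kappa$, all written in unary, with the following properties.
\begin{enumerate}
\item If $\phi$ is satisfiable, then $Bx=0$ has a nonnegative integer solution with $\|x\|_1=\kappa$.
\item If $\phi$ is not satisfiable, then every nonzero nonnegative integer solution has $\|x\|_1>T\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The system.} Choose a prime $q$ with $\nu T^2<q\le2\nu T^2$, and regard $1,\dots,\nu$ as elements of $\F_q$. The unknowns are nonnegative integers $y$, $z(p,a)$ and $z(p,a;r,b)$, for $p,a,r,b\in\F_q$. For all values of the free indices we impose the integer equations
\begin{gather}
\sum_a z(p,a)=y,\label{eq:total}\\
\sum_b z(p,a;r,b)=z(p,a),\qquad \sum_a z(p,a;r,b)=z(r,b),\label{eq:marg}\\
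z(p,a;p,b)=0\quad\text{if }a\ne b,\label{eq:diag}\\
z(i,b)=0\quad\text{if }1\le i\le\nu\text{ and }b\notin\{0,1\}.\label{eq:bool}
\end{gather}
For $1\le k\le T$, define the power sums
\[
\mu_{p,a,k}(r)=\sum_b z(p,a;r,b)\,b^k\in\F_q .
\]
We identify the function $\mu_{p,a,k}$ with its interpolating polynomial of degree less than $q$. Over $\F_q$ we require
\begin{gather}
\deg\mu_{p,a,k}\le k\nu,\label{eq:deg}\\
\sum_{i\in C}\mu_{p,a,1}(i)=z(p,a)\quad\text{for every clause }C.\label{eq:clause}
\end{gather}
The coefficients of an interpolating polynomial are linear in its values. So (\ref{eq:deg}) and (\ref{eq:clause}) amount to polynomially many homogeneous linear congruences modulo $q$ in the unknowns $z$.

\textbf{From an assignment to a solution.} Let $\xi$ satisfy $\phi$. Take a polynomial $g$ over $\F_q$ of degree less than $\nu$ with $g(i)=\xi_i$ for $1\le i\le\nu$. Set $y=1$ and $z(p,g(p))=z(p,g(p);r,g(r))=1$ for all $p,r$, and set the other unknowns to zero. Then $\mu_{p,a,k}$ equals $g^k$ if $a=g(p)$, and it is zero otherwise. All of (\ref{eq:total})--(\ref{eq:clause}) hold.

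\textbf{From a solution to an assignment.} Take a solution with $1\le y\le T$. We show that $\phi$ is satisfiable. Put $V(r)=\{b:z(r,b)>0\}$, and fix a point $p$ for which $|V(p)|$ is largest. For $a\in V(p)$, write $y_a=z(p,a)$, and let $U_a(r)$ be the multiset with $z(p,a;r,b)$ copies of each $b\in\F_q$. By~(\ref{eq:marg}), $U_a(r)$ has $y_a\ge1$ elements, all of which lie in $V(r)$. Its $k$th power sum is $\mu_{p,a,k}(r)$. Order $V(p)$ arbitrarily and consider
\[
\Delta(r)=\prod_{\substack{a,a'\in V(p)\\ a<a'}}\ \prod_{u\in U_a(r)}\ \prod_{u'\in U_{a'}(r)}(u-u'),
\]
where an empty product is $1$.

As a polynomial in the elements of the multisets, this product is symmetric within each multiset. It is homogeneous of degree $E=\sum_{a<a'}y_ay_{a'}$, and $E\le T^2/2$ by~(\ref{eq:total}). Since $y_a\le T<q$, Newton's identities express the elementary symmetric functions of $U_a(r)$ through its first $y_a$ power sums. Hence $\Delta(r)$ is a fixed polynomial in the values $\mu_{p,a,k}(r)$ with $k\le y_a$, and in each of its monomials the orders $k$ add up to $E$. By~(\ref{eq:deg}), $\Delta$ agrees on $\F_q$ with a polynomial of degree at most $\nu T^2/2$.

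By~(\ref{eq:diag}), $U_a(p)$ consists of copies of $a$, so $\Delta(p)\ne0$. The number of points $r$ with $\Delta(r)\ne0$ is therefore at least
\[
q-\nu T^2/2>\nu T^2/2\ge2\nu .
\]
At each such point, the $|V(p)|$ nonempty multisets $U_a(r)$ are pairwise disjoint. Their elements lie in $V(r)$, and $|V(r)|\le|V(p)|$. So each $U_a(r)$ consists of copies of a single value.

Fix $a\in V(p)$ and write $\mu_k=\mu_{p,a,k}$. We have shown that $y_a\mu_2-\mu_1^2$ vanishes at more than $2\nu$ points. Its degree is at most $2\nu$, so it vanishes identically. For $1\le i\le\nu$, the elements of $U_a(i)$ lie in $\{0,1\}$ by~(\ref{eq:bool}), and thus $\mu_2(i)=\mu_1(i)$. Since $y_a\ne0$ in $\F_q$, it follows that $\xi_i=\mu_1(i)/y_a$ is $0$ or $1$. By~(\ref{eq:clause}), $\sum_{i\in C}\xi_i\equiv1\pmod q$ for every clause $C$. As $q>3$, the assignment $\xi$ satisfies $\phi$.

\textbf{The matrix.} Rename the unknowns other than $y$ as $z_1,\dots,z_K$. Write each congruence as $\sum_l c_lz_l\equiv0\pmod q$ with $0\le c_l<q$. Replace it by the equation
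\[
\sum_l c_lz_l=q\,(v_1+\dots+v_K),
\]
using new unknowns $v_1,\dots,v_K$ for each congruence. The equation implies the congruence. Conversely, a $0/1$ solution of the congruence extends to a $0/1$ solution of the equation, because the left side is then a multiple of $q$ between $0$ and $qK$.

Let $K'$ be the number of unknowns other than $y$ at this stage. For each such unknown $z$, add a new unknown $\bar z$ and the equation $z+\bar z=y$. Let $Bx=0$ be the resulting system, and put $\kappa=K'+1$. Its dimensions and entries are polynomially bounded. Every nonnegative integer solution has $\|x\|_1=\kappa y$. If $\phi$ is satisfiable, there is a solution with $y=1$. If it is not, every nonzero solution has $y>T$.
\end{proof}

\begin{theorem}\label{th:gap}
There is a constant $\delta>0$ such that, for each $\alpha(\Gamma)\in\{\cW,\cL,\cWm,\cLM\}$, the following is \NP-hard. Given a game $\Gamma$ of size $s$ and an integer $j$ in unary, distinguish the case that $\Gamma$ is $j$-trade from the case that $\tau(\Gamma)>s^\delta j$. The games may be restricted as in Theorem~\ref{th:hard}.

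Consequently, unless $\PP=\NP$, no polynomial algorithm approximates $\tau$ within a factor $s^\delta$ on non-weighted games.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:system} with $T=|\phi|\ge2$. Let $R$ be the least odd integer allowed for $B$ in Proposition~\ref{prop:matrix}, and put $\Gamma=\Gamma(B,R)$ and $j=3R\kappa$. If $\phi$ is satisfiable, then $\Gamma$ is $j$-trade. Otherwise $\tau(\Gamma)>Tj$.

As before, we obtain the required representation of $\Gamma$, or of its dual, in polynomial time. Its size is thus at most $T^c$ for an absolute constant $c$, and $\delta=1/c$ gives $s^\delta\le T$. For the last assertion, recall that weighted games can be recognized, and rejected, in polynomial time~\cite{FMOS11}.
\end{proof}

We finish by showing that no exponent $\delta>1$ is possible under many-one reductions, unless $\NP=\coNP$. The argument uses the branching on thin directions introduced by Lenstra~\cite{Le83}, together with two published results.

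The first is the flatness bound of Reis and Rothvoss~\cite[Corollary 9]{RR23}. If a nonempty compact convex set in $\R^k$ has no integer point, then for some nonzero $c\in\Z^k$ the values $c\cdot x$ on the set lie in an interval of length $O(k\log^2(2k))$. It is stated for sets with nonempty interior, and the general case follows by enlarging the set slightly.

The second concerns \emph{branching proofs} that a rational polytope $P\subseteq\R^D$ has no integer point. Such a proof is a binary tree in which each inner node splits into the cases $c\cdot x\le b$ and $c\cdot x\ge b+1$, with $c$ and $b$ integral. No point of $P$ may satisfy all the inequalities on a path from the root to a leaf. Dadush and Tiwari~\cite[Corollary 1.2]{DT20} show that, if $P$ has encoding length $L$ and a branching proof with $t$ nodes, then it has a branching proof of $O(D^6Lt)$ bits. This includes a Farkas certificate for each leaf, so the proof can be checked in polynomial time.

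\begin{proposition}\label{prop:barrier}
There is a constant $C$ with the following property, for each of the four representations. Unless $\NP=\coNP$, the problem of distinguishing $\tau(\Gamma)\le j$ from $\tau(\Gamma)>(Cs\log^2s)\,j$ is not \NP-hard under polynomial many-one reductions.
\end{proposition}

\begin{proof}
Let $\theta\ge2$ be an integer that exceeds the flatness bound in every dimension up to $2s$. We can take $\theta\le Cs\log^2s$ for an absolute constant $C$. It suffices to show that, whenever $\tau(\Gamma)>\theta j$, there is a certificate for $\tau(\Gamma)>j$ that has polynomial size and can be checked in polynomial time. A many-one reduction from an \NP-complete problem would then place that problem in \coNP.

By duality, assume that the game is given by $\cWm$ or $\cL$. Since $\tau(\Gamma)>2$, its width is one, and the verifier can check this. By Lemma~\ref{lem:width} and the observations that open Section~\ref{sec:fixed}, both $\cWm$ and $\cLM$ can be computed in polynomial time, and each has at most $s$ members. Let $P\subseteq\R^D$, with $D\le2s$, be the polytope of nonnegative vectors $(\lambda,\rho)$ such that
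\[
\sum_{X\in\cWm}\lambda_X\chi(X)\le\sum_{Y\in\cLM}\rho_Y\chi(Y),
\qquad 1\le\sum_X\lambda_X=\sum_Y\rho_Y\le j .
\]
By~(\ref{eq:dom}), $P$ has an integer point if and only if $\tau(\Gamma)\le j$. Similarly, $\tau(\Gamma)>\theta j$ implies that $\theta P$ has no integer point.

We build a branching proof for $P$. We maintain a rational affine subspace $H$ that contains an integer point $x_0$, starting with $H=\R^D$, and we stop when $P\cap H$ is empty. Suppose that it is not empty. Then $\dim H\ge1$, since $x_0\notin P$. The set $\theta((P\cap H)-x_0)$ avoids the lattice $\Lambda=\Z^D\cap(H-x_0)$. Applying flatness in a basis of $\Lambda$, we get a linear function $c$ that is nonzero and integral on $\Lambda$ and varies by less than $1$ on $(P\cap H)-x_0$. After dividing by an integer, we may assume $c(\Lambda)=\Z$. As $\Lambda$ is a direct summand of $\Z^D$, the function $c$ is given by a vector in $\Z^D$.

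Hence there is an integer $b$ with $b-1<c\cdot x<b+1$ on $P\cap H$. Two branchings discard the empty cases $c\cdot x\le b-1$ and $c\cdot x\ge b+1$. They leave the subspace $H\cap\{x:c\cdot x=b\}$. It has smaller dimension, and it contains an integer point because $c(\Lambda)=\Z$. The process stops after at most $D$ rounds, so $P$ has a branching proof with $O(D)$ nodes. The result of Dadush and Tiwari now gives the required certificate.
\end{proof}

\section{Related open problems}

For the four list representations, Table~\ref{tab:sum} classifies the trade problem both for fixed $j$ and for $j$ in the input. Some finer questions remain.

We have not tried to optimize the exponent $\delta$ in Theorem~\ref{th:gap}, and our proof gives a small value. Proposition~\ref{prop:barrier} bounds it by $1$ unless $\NP=\coNP$. We do not know the best exponent. Since that proposition provides certificates and not an algorithm, it also leaves open whether $\tau$ can be approximated in polynomial time within some fixed power of $s$.

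Theorem~\ref{th:hard} shows that the dependence on $j$ cannot be removed from the exponent in Theorem~\ref{th:fixed} unless ${\tt FPT}=\Wone$. We have not determined whether the $\alpha$-trade problem with parameter $j$ belongs to \Wone.

Finally, Lemma~\ref{lem:width} needs an explicit list of coalitions. Our algorithm therefore does not apply to succinct representations such as influence games, which are the subject of a further question in~\cite{MOS}.

\end{document}
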